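\documentclass{article}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\opt}{\operatorname{opt}}

\title{The Price of Non-uniform Grid Refinement in Switching Cost Aware Rounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Switching cost aware rounding turns a relaxed control into a binary control of least switching cost within a given tolerance. Bestehorn, Hansknecht, Kirches, and Manns shrink the resulting integer program by posing it on an adaptively refined grid. This discards feasible controls, and we ask how much the optimal switching cost can rise as a result.

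We determine the worst-case ratio between the optima on the adaptive and the uniform grid, up to constants, for every dimension $d$ and every number $M$ of modes. For adaptive dyadic grids with at most $N$ cells, it is $\Theta(1)$ if $M\le3$ and $d\ge2$, it is $\Theta(\log N)$ if $M\le3$ and $d=1$, and it is $\Theta(N^{1/d})$ if $M\ge4$. Controls that satisfy the upper bounds can be computed in polynomial time. If the refinement keeps a fraction $\varepsilon$ of the tolerance in reserve, the same orders hold with $\min\{N,1/\varepsilon\}$ in place of $N$.
\end{abstract}

\section{Introduction}

This article studies the effect of the rounding grid on the controls computed in mixed-integer optimal control. In these problems, one of $M\ge2$ modes has to be selected at each point of a domain $\Omega\subset\R^d$. The selection is encoded by a \emph{binary control} $\omega:\Omega\to\{e_1,\ldots,e_M\}$. The combinatorial integral approximation \cite{sjk} first computes a \emph{relaxed control} $\alpha$, that is, a measurable function with values in the convex hull of $e_1,\ldots,e_M$. It then chooses an ordered grid $\TT=(T_1,\ldots,T_N)$ and a cellwise constant binary control $\omega$ such that
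\begin{equation}\label{eq:dev}
d^\TT(\alpha,\omega):=\max_{1\le n\le N}\Big\|\int_{T_1\cup\dots\cup T_n}(\alpha-\omega)\Big\|_\infty\le\Delta .
\end{equation}
On suitable sequences of grids, driving the tolerance $\Delta$ to zero gives weak-$^*$ convergence to $\alpha$ \cite{mk}.

Switching cost aware rounding (SCARP) \cite{cdc} minimizes the size of the interfaces between the modes subject to \eqref{eq:dev}. It is a shortest path problem for $d=1$ \cite{sp}, and it has been treated by integer programming and heuristics for $d=2$ \cite{twod}. To obtain smaller integer programs, Bestehorn, Hansknecht, Kirches, and Manns \cite{source} start from a coarse grid and split one cell at a time until sum-up rounding satisfies \eqref{eq:dev}. They prove that this process terminates, so that SCARP is feasible on the final grid, and they report smaller duality gaps than on uniform grids.

Feasibility says nothing about the optimal value, however. SCARP on a coarser grid is a restriction of SCARP on a finer one, and the refinement never looks at switching costs. It might therefore stop at a grid on which every feasible control is expensive. We ask whether this happens, and by how much.

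To our knowledge, no bound in either direction is available. The results in \cite{sp,twod,matching} concern the solution of rounding problems on a given grid. Sager and Zeile \cite{sz} bound the deviation that is attainable on an interval with a given number of switches. Schiemann and Manns \cite{sm} discretize the total variation under integrality constraints, without the constraint \eqref{eq:dev}. None of these works compares the optimum on an adaptive grid with that on a uniform one.

\paragraph{Contribution}
We call the ratio of these two optima the \emph{price} of the refinement. For $t\ge2$, let
\begin{equation}\label{eq:rho}
\rho(t):=\begin{cases}
1&\text{if }M\le3\text{ and }d\ge2,\\
\log_2t&\text{if }M\le3\text{ and }d=1,\\
t^{1/d}&\text{if }M\ge4.
\end{cases}
\end{equation}
Our main result, Theorem~\ref{thm:main}, states that the worst price over the grids with at most $N$ cells that the algorithm of \cite{source} returns is of exact order $\rho(N)$. If that algorithm is run with the tolerance $(1-\varepsilon)\Delta$, the exact order is $\rho(\min\{N,1/\varepsilon\})$.

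The transition between three and four modes has a geometric cause. The integral in \eqref{eq:dev} is a vector in $[-\Delta,\Delta]^M$ whose entries sum to zero. For $M=3$, its middle entry lies in $[-\Delta/2,\Delta/2]$. Thus at most one mode must not be delayed, at most one must not be advanced, and fine oscillations can be removed by sorting. We give an exchange algorithm that does this with cells of different volumes. For $M=4$, the grid can force the vector close to $(-\Delta,\Delta,\Delta,-\Delta)$. Two modes are then urgent at once, and $\omega$ has to copy the oscillations of $\alpha$ between them.

\paragraph{Structure of the Remainder}
Section~\ref{sec:notation} fixes the setting and recalls the refinement algorithm. Section~\ref{sec:upper} bounds the optimal switching cost on arbitrary admissible dyadic grids. Section~\ref{sec:price} specializes these bounds to the refinement algorithm and constructs matching instances.

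\section{Notation and Preparations}\label{sec:notation}

Throughout, $\Omega$ is a half-open cube, $\lambda$ is the Lebesgue measure, and $q:=2^d$. We assume $0<\Delta<\lambda(\Omega)$, since every control satisfies \eqref{eq:dev} for larger tolerances. We write $A\lesssim B$ if $A\le CB$ with a constant $C$ that depends only on $d$.

The \emph{dyadic cubes} of level $j$ arise from $\Omega$ by $j$ rounds of bisection along all axes. They have side length $h_j$ and volume $v_j=h_j^d$. For each dyadic cube we fix an order of its $q$ children. For $d=1$ it runs from left to right. For $d\ge2$ it is arbitrary, so the Hilbert order is included. This orders every family of disjoint dyadic cubes.

\begin{definition}
A \emph{grid} is a finite partition of $\Omega$ into dyadic cubes, its \emph{cells}, in this order. A dyadic cube is \emph{split} in a grid if it properly contains a cell. The grid of all cubes of level $j$ is $\UU^j$. A \emph{segment} is a union of consecutive cells of some $\UU^j$. It is \emph{initial} if it is empty or contains the first cell. A \emph{control on $\TT$} is a binary control that is constant on each cell of $\TT$, and a \emph{dyadic control} is a control on some grid.
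\end{definition}

For a fixed relaxed control $\alpha$, the \emph{residual} and the \emph{deviation} of $\omega$ are
\[
r^\omega(I):=\int_I(\alpha-\omega)\quad\text{and}\quad
D(\omega):=\sup\{\|r^\omega(I)\|_\infty\mid I\text{ is an initial segment}\}.
\]
The entries of a residual sum to zero.

\begin{lemma}\label{lem:dev}
Every control $\omega$ on $\TT$ satisfies $d^\TT(\alpha,\omega)=D(\omega)$.
\end{lemma}
\begin{proof}
Each component of $\alpha-\omega$ has constant sign on each cell. Hence each component of $r^\omega(I)$ is monotone while the end of $I$ passes through a cell.
\end{proof}

The \emph{switching cost} $J(\omega)$ of a dyadic control is the $(d-1)$-dimensional measure of the interfaces between different modes. For $d=1$, it is the number of switches. Up to a constant factor, $J$ is the objective in the experiments of \cite{source}. Positive weights that depend on the pair of modes would only affect our constants. Changing a control to a constant on one cube of level $j$ raises $J$ by at most $2dh_j^{d-1}$. Hence
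\begin{equation}\label{eq:paint}
J(\omega')\le J(\omega)+2d\,h_j^{-1}\lambda(\{\omega\ne\omega'\})
\quad\text{for controls $\omega,\omega'$ on $\UU^j$.}
\end{equation}

\begin{definition}
A dyadic control is \emph{feasible} if $D(\omega)\le\Delta$. A grid $\TT$ is \emph{admissible} if there is a feasible control on $\TT$. In this case, $\opt(\TT)$ is the least switching cost of such a control.
\end{definition}

By Lemma~\ref{lem:dev}, $\opt(\TT)$ is the optimal value of SCARP on $\TT$. It cannot increase when $\TT$ is refined.

\begin{proposition}[Tijdeman \cite{tijdeman}]\label{prp:tijdeman}
For probability vectors $a_1,\ldots,a_N\in\R^M$ there are modes $m_1,\ldots,m_N$ such that $\|\sum_{i\le n}(a_i-e_{m_i})\|_\infty\le1$ for all $n\le N$.
\end{proposition}

Let $\UU$ be the coarsest grid $\UU^j$ with $v_j\le\Delta$. It is admissible by Proposition~\ref{prp:tijdeman}, and its cells have volume greater than $\Delta/q$. If $\opt(\UU)=0$, then a constant control is feasible and $\opt(\TT)=0$ for all grids.

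\begin{definition}
The \emph{price} of an admissible grid $\TT$ is $\opt(\TT)/\opt(\UU)$, where $0/0:=1$.
\end{definition}

The price does not change if $\Omega$ is rescaled and $\Delta$ is scaled with its volume.

Finally, we recall Algorithms 1 and 2 of \cite{source}, for the initial grid $(\Omega)$ and bisection along all axes as in Section 4.1 of that article.

\begin{definition}[\cite{source}]
\emph{Sum-up rounding} visits the cells in order. If $\alpha=e_m$ a.e.\ on $T_n$, it assigns mode $m$ to $T_n$. Otherwise, it assigns the index of a largest entry of
\[
\gamma_n:=r^\omega(T_1\cup\dots\cup T_{n-1})+\int_{T_n}\alpha .
\]
The \emph{refinement algorithm with tolerance $\Delta'$} starts from the grid $(\Omega)$. As long as sum-up rounding has deviation greater than $\Delta'$, it selects a cell $T$ that maximizes
\[
\delta(T):=\max_m\min\Big\{\int_T\alpha_m,\ \int_T(1-\alpha_m)\Big\}
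\]
and replaces it by its children.
\end{definition}

The indicator $\delta$ is monotone under inclusion, and $\delta(T)\le\lambda(T)/2$. Our results hold for every way of breaking ties.

\section{Switching Costs on Non-uniform Grids}\label{sec:upper}

In this section, $\TT$ is any admissible grid, with $N$ cells and smallest cell volume $v_{\min}$. We compare $\opt(\TT)$ with the cost of an arbitrary feasible dyadic control $\omega^*$, which may live on a much finer grid. Let $k$ be the least level with $v_k\le\Delta/2$, and let $\ell$ be the maximum of $k$ and the levels of the cells of $\TT$. We set
\[
h:=h_k,\qquad v:=v_k,\qquad Y:=1+h^{1-d}J(\omega^*).
\]
Then $2v\le\Delta<2qv$ and $h^{d-1}Y\le J(\omega^*)+\Delta^{(d-1)/d}$.

We first show that all feasible controls are close to one cheap control on $\UU^k$. We then remove the oscillations below level $k$ for $M\le3$.

\subsection{A Coarse Comparison Control}

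For a dyadic control $\omega$, let $\omega^{[j]}$ be the control on $\UU^j$ that assigns to each cube a mode occupying the largest part of it under $\omega$. The first two estimates below are standard consequences of the $L^1$ Poincar\'e inequality, of the kind used for dyadic approximation in \cite{cdpx}. We include the proof.

\begin{lemma}\label{lem:coarse}
Every dyadic control $\omega$ and every level $j$ satisfy the following.
\begin{enumerate}
\item $\lambda(\{\omega\ne\omega^{[j]}\})\le h_jJ(\omega)$.
\item $J(\omega^{[j]})\le8dJ(\omega)$.
\item At most $12h_j^{1-d}J(\omega)$ pairs of consecutive cells of $\UU^j$ have different modes under $\omega^{[j]}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $B$ be a cube of level $j$ or the union of two such cubes with a common face. Let $p_m$ be the fraction of $B$ in mode $m$, and let $J(\omega;B)$ be the measure of the interfaces in the interior of $B$. Choose two independent uniform points in $B$, and pass from one to the other by changing one coordinate at a time. Up to a null event, the mode can change in step $i$ only if the line of that step meets an interface orthogonal to the $i$-th axis inside $B$. This line is uniformly distributed over a cross section of measure at least $h_j^{d-1}$. The two points have different modes with probability $1-\sum_mp_m^2$, so
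\begin{equation}\label{eq:poincare}
1-\max_mp_m\le1-\sum_mp_m^2\le h_j^{1-d}J(\omega;B).
\end{equation}
Multiplying by $v_j$ and summing over the cubes gives the first claim.

Suppose that $B$ consists of two cubes with different modes under $\omega^{[j]}$. Then every mode occupies at most half of at least one of them, so $\max_mp_m\le3/4$. By \eqref{eq:poincare}, their common face has measure at most $4J(\omega;B)$. Each point belongs to at most $2d$ such sets $B$, which gives the second claim.

For $d=1$, the third claim follows from the second. Let $d\ge2$. By the first claim, $\omega^{[i]}$ and $\omega^{[i-1]}$ differ on a volume of at most $3h_iJ(\omega)$, that is, on at most $3h_i^{1-d}J(\omega)$ cubes of level $i$. Each cube is a segment, so changing its mode creates at most two changes along the order. The control $\omega^{[0]}$ is constant and $\sum_{i\le j}h_i^{1-d}\le2h_j^{1-d}$, which gives the claim.
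\end{proof}

We set $g:=(\omega^*)^{[k]}$. By Lemma~\ref{lem:coarse}, $J(g)\le8dh^{d-1}Y$, and $\Omega$ decomposes into at most $12Y$ segments on which $g$ is constant.

\begin{lemma}\label{lem:close}
We have $\int_\Omega(1-\alpha\cdot g)\lesssim vY$. Every feasible dyadic control $\omega$ satisfies
\[
\lambda(\{\omega\ne g\})=\int_\Omega(1-\omega\cdot g)\lesssim vY .
\]
\end{lemma}
\begin{proof}
Let $S$ be one of these segments, with $g=e_m$ on $S$. Since $S$ is a difference of two initial segments, feasibility of $\omega^*$ and $\omega$ gives
\[
\int_S(1-\alpha_m)\le\int_S(1-\omega^*_m)+2\Delta
\quad\text{and}\quad
\int_S(1-\omega_m)\le\int_S(1-\alpha_m)+2\Delta .
\]
We sum over $S$ and use $\lambda(\{\omega^*\ne g\})\le hJ(\omega^*)\le vY$. Both integrals in the statement are then at most $vY+48\Delta Y\le(1+96q)vY$.
\end{proof}

This already gives a bound for any number of modes.

\begin{proposition}\label{prp:any}
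Every feasible control $\omega$ on $\TT$ satisfies
\[
J(\omega)\lesssim\max\{1,\Delta/v_{\min}\}^{1/d}\,h^{d-1}Y .
\]
\end{proposition}
\begin{proof}
Both $\omega$ and $g$ are controls on $\UU^\ell$. By \eqref{eq:paint} and Lemma~\ref{lem:close},
\[
J(\omega)\lesssim J(g)+h_\ell^{-1}vY\lesssim(h/h_\ell)\,h^{d-1}Y .
\]
Finally, $h/h_\ell=\max\{1,v/v_{\min}\}^{1/d}$ and $v\le\Delta$.
\end{proof}

\subsection{Algorithm Statement and Description}

Now let $M\le3$, and let $\omega^0$ be a feasible control on $\TT$. We rearrange $\omega^0$ on segments along which the residual cannot move far.

\begin{definition}
A segment $S$ is \emph{calm} if there is a mode $m$, called its \emph{background}, with $\int_S(1-\alpha_m)\le v$ and $\int_S(1-\omega^0_m)\le v$.
\end{definition}

Every cube of level $k$ is calm. We cover the split cubes of level $k$ greedily. Starting with the first one that is not yet covered, we take the longest calm segment that ends with a split cube of level $k$. We call the resulting segments \emph{stretches}. They are pairwise disjoint, and each is a union of cells of $\TT$.

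Within a stretch, Algorithm~\ref{alg:exchange} moves the modes with large residual to the front. It swaps sets of equal volume, so the volume of each mode in the stretch stays the same.

\begin{algorithm}[ht]
\caption{Sorting by Exchanges of Equal Volume}\label{alg:exchange}
\KwData{Relaxed control $\alpha$ with $M\le3$, tolerance $\Delta$, grid $\TT$, feasible control $\omega^0$ on $\TT$.}
$\omega\gets\omega^0$\;
\ForEach{stretch $S$}{
$r\gets r^{\omega^0}(I)$, where $I$ consists of all cells before $S$\;
Number the modes, for this stretch only, so that $r_1\ge\dots\ge r_M$\;
\While{there are modes $a<b$, a level $j\ge k$, and unions of cells $A,B\subset S$ such that $\lambda(A)=\lambda(B)=v_j$, all of $A$ precedes all of $B$, $\omega=e_b$ on $A$, and $\omega=e_a$ on $B$}{
Set $\omega\gets e_a$ on $A$ and $\omega\gets e_b$ on $B$\;
}
}
\KwResult{Control $\omega$ on $\TT$.}
\end{algorithm}

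Exchanges are detected with a familiar property of divisible sizes, see, e.g., \cite[Proposition 2.1]{detti}.

\begin{lemma}\label{lem:div}
An exchange for given $a<b$ and $j$ exists if and only if $S$ can be cut between two cells so that, among the cells of $S$ of volume at most $v_j$, those in mode $b$ before the cut and those in mode $a$ after the cut each have total volume at least $v_j$.
\end{lemma}
\begin{proof}
Necessity is clear. For sufficiency, select cells from either family in order of non-increasing volume. Both $v_j$ and the volume selected so far are multiples of the volume of the next cell. Hence the selected volume reaches $v_j$ exactly.
\end{proof}

\begin{lemma}\label{lem:feasible}
Algorithm~\ref{alg:exchange} stops after at most $2N\Delta/v_{\min}$ exchanges and returns a feasible control.
\end{lemma}
\begin{proof}
Exchanges only affect the residuals of initial segments that end inside the current stretch $S$. Let $m$ be its background, and let $S'$ be an initial part of $S$. At all times, $\int_S(1-\omega_m)\le v$. For $i\ne m$, the integrals of $\alpha_i$ and $\omega_i$ over $S'$ therefore lie in $[0,v]$, and so do those of $1-\alpha_m$ and $1-\omega_m$. It follows that
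\begin{equation}\label{eq:calm}
\|r^\omega(I\cup S')-r\|_\infty\le v\le\Delta/2 .
\end{equation}

The entries of $r$ sum to zero, so $r_1\ge0\ge r_M$. Exchanges move mode $1$ only to earlier cells. They cannot increase its residual, which thus remains at most $\Delta$. By \eqref{eq:calm}, it also remains at least $-\Delta/2$. Symmetrically, the residual of mode $M$ remains in $[-\Delta,\Delta/2]$. If $M=3$, then
\[
2r_2\le r_1+r_2=-r_3\le\Delta\quad\text{and}\quad2r_2\ge r_2+r_3=-r_1\ge-\Delta .
\]
By \eqref{eq:calm}, the residual of mode $2$ remains in $[-\Delta,\Delta]$. This proves feasibility.

Let $S$ consist of the cells $T'_1,\ldots,T'_n$ with current modes $m_1,\ldots,m_n$. The quantity $\sum_ii\,\lambda(T'_i)(m_i-m)$ lies in $[-2nv,2nv]$. Each exchange increases it by at least $v_j\ge v_{\min}$. So $S$ sees at most $4nv/v_{\min}\le2n\Delta/v_{\min}$ exchanges, and we sum over the stretches.
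\end{proof}

Given the integrals of $\alpha$ over the cells, the number of arithmetic operations is thus polynomial in $N$ and $\Delta/v_{\min}$.

\subsection{Proof of the Upper Bounds}

\begin{proposition}\label{prp:three}
Let $M\le3$. The output $\omega$ of Algorithm~\ref{alg:exchange} satisfies
\[
J(\omega)\lesssim Y\sum_{j=k}^\ell h_j^{d-1}.
\]
\end{proposition}
\begin{proof}
We bound the number of stretches and then build $\omega=\omega^{[\ell]}$ from $g$, one level at a time.

\textbf{Number of stretches.} Let $Q_1,\ldots,Q_s$ be the cubes of level $k$ with which the stretches begin. For $i<s$, let $S_i$ be the segment from $Q_i$ to $Q_{i+1}$, both included. By the greedy choice, $S_i$ is not calm. Each pair of consecutive cubes of level $k$ lies in at most one $S_i$, so $g$ is non-constant on at most $12Y$ of these segments. On each of the others, the mode of $g$ is not a background, and hence
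\[
\int_{S_i}(1-\alpha\cdot g)+\int_{S_i}(1-\omega^0\cdot g)>v .
\]
Each point lies in at most two of the $S_i$. Lemma~\ref{lem:close} therefore gives $s\lesssim Y$.

\textbf{Level $k$.} On a cube of level $k$ where $\omega^{[k]}\ne g$, the mode of $g$ occupies at most half of the volume under $\omega$. Since $\omega$ is feasible, Lemma~\ref{lem:close} yields
\[
\lambda(\{\omega^{[k]}\ne g\})\le2\lambda(\{\omega\ne g\})\lesssim vY .
\]
By \eqref{eq:paint}, $J(\omega^{[k]})\lesssim h^{d-1}Y$.

\textbf{Levels $j>k$.} Call a cube $P$ of level $j-1$ \emph{mixed} if $\omega^{[j]}\ne\omega^{[j-1]}$ on one of its children. Then $\omega$ is not constant on $P$, so $P$ is split. Consequently, $P$ lies in a stretch and is a union of cells of volume at most $v_j$. Moreover, two different modes each occupy a volume of at least $v_j/3$ in $P$ under $\omega$: the mode of $\omega^{[j-1]}$ on $P$ and the mode of $\omega^{[j]}$ on that child. We assign this pair of modes to $P$.

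Suppose that six mixed cubes of level $j-1$ in one stretch have the same pair $a<b$, in the numbering of that stretch. The first three contain a volume of at least $v_j$ in mode $b$. The last three contain a volume of at least $v_j$ in mode $a$. By Lemma~\ref{lem:div}, an exchange is possible, which contradicts termination.

There are at most three pairs of modes, and hence at most $15s$ mixed cubes of level $j-1$. By \eqref{eq:paint},
\[
J(\omega^{[j]})\le J(\omega^{[j-1]})+30dq\,s\,h_j^{d-1}.
\]
Summing over $j=k+1,\ldots,\ell$ proves the claim.
\end{proof}

We combine these estimates and take into account any unused part of the tolerance. The \emph{slack} of $\TT$ is
\[
\sigma:=\Delta-\min\{D(\omega)\mid\omega\text{ is a control on }\TT\}\ge0 .
\]

\begin{theorem}\label{thm:upper}
Let $M\ge2$, let $\TT$ be admissible, and let $R:=\max\{2,\Delta/\max\{v_{\min},\sigma\}\}$. Then every feasible dyadic control $\omega^*$ satisfies
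\[
\opt(\TT)\lesssim\rho(R)\big(J(\omega^*)+\Delta^{(d-1)/d}\big).
\]
Moreover, the price of $\TT$ is $\lesssim\rho(R)$.
\end{theorem}
\begin{proof}
We first obtain the estimate with $R_0:=\max\{2,\Delta/v_{\min}\}$ in place of $R$. For $M\ge4$, it follows from Proposition~\ref{prp:any}. For $M\le3$, it follows from Proposition~\ref{prp:three}. Indeed, the sum there is at most $2h^{d-1}$ if $d\ge2$, and it equals $\ell-k+1\le2\log_2R_0$ if $d=1$. This settles the case $\sigma\le v_{\min}$.

Let $\sigma>v_{\min}$, and choose $j$ with $\sigma/q<v_j\le\sigma$. Let $\TT'$ arise from $\TT$ by turning each split cube of level $j$ into a single cell. Take a control on $\TT$ with deviation $\Delta-\sigma$. Round its averages over the new cells, in their order, by Proposition~\ref{prp:tijdeman}, and keep it elsewhere. The residuals at the ends of the cells of $\TT'$ change by at most $v_j\le\sigma$. Thus $\TT'$ is admissible, and all of its cells have volume greater than $\sigma/q$. We apply the first paragraph to $\TT'$ and use $\opt(\TT)\le\opt(\TT')$ and $\rho(qR)\lesssim\rho(R)$.

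For the last claim, let $\omega^*$ be optimal on $\UU$. If it is constant, the price is $1$. Otherwise, it has an interface that contains a face of a cell of $\UU$, so $J(\omega^*)\ge(\Delta/q)^{(d-1)/d}$.
\end{proof}

\section{The Price of the Refinement Algorithm}\label{sec:price}

We turn to the grids that the refinement algorithm actually returns. We establish two properties of these grids, construct instances with a high price, and conclude with the main theorem.

\subsection{Properties of the Returned Grids}

In a general grid, $\Delta/v_{\min}$ can be exponential in $N$. For the refinement algorithm, it is at most linear.

\begin{lemma}\label{lem:size}
Suppose that the refinement algorithm with tolerance $\Delta'\in(0,\Delta]$ returns a grid with $N$ cells. Then $\Delta'\le qMNv_{\min}$.
\end{lemma}
\begin{proof}
This is clear for $N=1$. Otherwise, consider the iteration that splits the parent $T$ of a smallest final cell. Let $T_1,T_2,\ldots$ be the cells at that time, and let $r^n$ be the residual of sum-up rounding after $n$ cells.

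Fix $n$, put $a:=\int_{T_n}\alpha$, and let $a_m$ be a largest entry of $a$. For $i\ne m$ we have $a_i\le\lambda(T_n)/2$, and hence $a_i\le\delta(T_n)\le\delta(T)$. Therefore,
\[
\|a-\lambda(T_n)e_m\|_2\le2\sum_{i\ne m}a_i\le2M\delta(T)\le M\lambda(T).
\]
Sum-up rounding selects either $m$ or an index $i$ that minimizes $\|\gamma_n-\lambda(T_n)e_i\|_2$. In both cases, $\|r^n\|_2\le\|r^{n-1}\|_2+M\lambda(T)$. Since the algorithm did not stop, $\Delta'<NM\lambda(T)=qMNv_{\min}$.
\end{proof}

In particular, for fixed $d$ and $\Delta'\ge\Delta/2$, Algorithm~\ref{alg:exchange} makes $O(N^2)$ exchanges on the returned grid and runs in polynomial time. Sum-up rounding supplies its starting point.

\begin{lemma}\label{lem:threshold}
Let $\TT^*$ be a grid and $\tau$ a number such that $\delta\le\tau$ on all cells and $\delta>\tau$ on all split cubes of $\TT^*$. Suppose that sum-up rounding on $\TT^*$ has deviation at most $\Delta'\in(0,\Delta]$. Then the refinement algorithm with tolerance $\Delta'$ returns an admissible grid $\TT$ that has no more cells than $\TT^*$ and satisfies $\opt(\TT)\ge\opt(\TT^*)$.
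\end{lemma}
\begin{proof}
If the current grid is a proper coarsening of $\TT^*$, one of its cells is split in $\TT^*$. The selected cell then has $\delta>\tau$, so it is split in $\TT^*$ as well. By induction, the algorithm stops at $\TT^*$ or at a coarsening of it. The stopping rule makes this grid admissible.
\end{proof}

\subsection{Problem Instances}

We identify the output of sum-up rounding by the following observation. Suppose that a control $\bar\omega$ on $\TT^*$ has deviation less than $W/2$ and equals $\alpha$ on all cells, except for some of volume $W$ on which $\alpha$ is not binary. Then sum-up rounding returns $\bar\omega$. Indeed, suppose that the two agree before an exceptional cell $T_n$, on which $\bar\omega=e_m$. Then $\gamma_n=r^{\bar\omega}(T_1\cup\dots\cup T_n)+We_m$, whose unique largest entry has index $m$.

\begin{proposition}\label{prp:four}
Let $M\ge4$, $d\ge1$, and $W=q^p$ with an integer $p\ge2$. There is an instance with $\Delta=W/2$ on which the refinement algorithm, with any tolerance $\Delta'\in[\Delta-\frac14,\Delta]$, returns a grid with at most $6W$ cells and price at least $W^{1/d}/(24d)$.
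\end{proposition}
\begin{proof}
\textbf{Instance.} Let $\lambda(\Omega)=q^2W^2$. Let $B_1,\ldots,B_4$ be the first four cubes of level two, each of volume $W^2$. Let $K$ be the first dyadic cube of volume $W$ in $B_4$. For $i\le3$, we set $\alpha=\beta_ie_i+(1-\beta_i)e_4$ on $B_i$, where
\[
\beta_1W^2=\Delta+\tfrac14\quad\text{and}\quad\beta_2W^2=\beta_3W^2=\Delta-\tfrac14=:u .
\]
On the unit cubes of $K$, we let $\alpha$ take the values $e_2$ and $e_3$ in a checkerboard pattern. Elsewhere, $\alpha=e_4$.

Let $\TT^*$ be the coarsest grid whose cells include the dyadic cubes of volume $W$ in $B_1\cup B_2\cup B_3$ and the unit cubes of $K$. It has $4W+(q-1)p+q^2-4\le6W$ cells. On the cells in $B_1\cup B_2\cup B_3$, we have $\delta=\frac12\pm\frac1{4W}\in[\frac7{16},\frac9{16}]$, and $\delta=0$ on all other cells. Every split cube contains the parent of a cell in $B_1\cup B_2\cup B_3$, where $\delta\ge\frac78$, or the parent of a unit cube in $K$, where $\delta=q/2\ge1$. So the first assumption of Lemma~\ref{lem:threshold} holds with $\tau=\frac34$.

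\textbf{Sum-up rounding.} Let $\bar\omega$ equal $e_1$ on the last cell of $B_1$, equal $\alpha$ on $K$, and equal $e_4$ elsewhere. At the ends of the cells, the first four entries of its residual have the following form, with $0\le t\le u$:
\[
\begin{array}{ll}
(t,0,0,-t)&\text{in $B_1$, except for its last cell},\\
(-u,t,0,u-t)&\text{at the end of $B_1$ and in $B_2$},\\
(-u,u,t,-t)&\text{in $B_3$},\\
(-u,u,u,-u)&\text{from the end of $B_3$ on}.
\end{array}
\]
All further entries are zero. Hence $D(\bar\omega)=u<W/2$, and sum-up rounding returns $\bar\omega$. Since $u\le\Delta'$, Lemma~\ref{lem:threshold} applies.

\textbf{Cost on $\TT^*$.} Let $\omega$ be feasible on $\TT^*$. The cells in $B_1\cup B_2\cup B_3$ have volume $2\Delta$. Such a cell can receive mode $m$ only if the integral of $\alpha_m$ up to its end is at least $\Delta$. This excludes all modes except $1$ and $4$, and it excludes mode $1$ before the last cell of $B_1$. That cell must receive mode $1$, because $\int_{B_1}\alpha_1>\Delta$. A second such cell in mode $1$ would give the residual $\frac14-3\Delta<-\Delta$. Thus $\omega=\bar\omega$ on $B_1\cup B_2\cup B_3$.

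Modes $2$ and $3$ therefore both enter $K$ with residual $u$. On the first unit cube of $K$ with $\omega\ne\alpha$, one of these residuals would rise to $u+1>\Delta$. Hence $\omega=\alpha$ on $K$. The unit cubes of $K$ can be grouped into $W/2$ adjacent pairs, so $\opt(\TT^*)\ge W/2$.

\textbf{Cost on $\UU$.} The cells of $\UU$ have volume $W/q$ and side length $W^{1/d}/2$. A feasible control on $\UU$ differs from the constant $e_4$ on a volume of at most $\int_\Omega(1-\alpha_4)+\Delta\le3W$. By \eqref{eq:paint}, $\opt(\UU)\le12dW^{1-1/d}$. Dividing the two bounds proves the claim.
\end{proof}

For fewer modes, sorting removes such a checkerboard. On an interval, however, the grid can still force an exact volume whose binary digits have to be paid for one by one.

\begin{proposition}\label{prp:log}
Let $M\in\{2,3\}$, $d=1$, and $W=2^p$ with an integer $p\ge4$. There is an instance with $\Delta=W/4+\frac12$ on which the refinement algorithm, with any tolerance $\Delta'\in[\Delta-\frac14,\Delta]$, returns a grid with at most $4W$ cells and price at least $(p-2)/33$.
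\end{proposition}
\begin{proof}
\textbf{Instance.} Let $\Omega=[0,4W^2)$ with quarters $B_1,\ldots,B_4$, and let $\beta:=1/(4W)$. On $B_1$, we set $\alpha=e_1$ on the intervals $[2^j,2^{j+1})$ with even $j\in\{0,\ldots,p-1\}$, and $\alpha=e_2$ elsewhere. We set $\alpha=\beta e_1+(1-\beta)e_2$ on $B_2$, and $\alpha=(1-\beta)e_1+\beta e_2$ on $B_3\cup B_4$.

Let $\TT^*$ consist of $[0,1)$, the intervals $[2^j,2^{j+1})$ for $0\le j<2p$, and $3W$ intervals of length $W$. These are $3W+2p+1\le4W$ cells, each with $\delta\le\frac14$. Every split interval contains $[0,2)$ or a dyadic interval of length $2W$ outside $B_1$, and thus has $\delta\ge\frac12$.

\textbf{Sum-up rounding.} Let $\bar\omega$ equal $\alpha$ on $B_1$, equal $e_2$ on $B_2$, and equal $e_1$ on $B_3\cup B_4$. The residual of mode $1$ is zero on $B_1$, rises to $W/4$ on $B_2$, and then falls to $-W/4$. Hence $D(\bar\omega)=W/4\le\Delta'$, sum-up rounding returns $\bar\omega$, and Lemma~\ref{lem:threshold} applies with $\tau=\frac14$.

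\textbf{Cost on $\TT^*$.} Let $\omega$ be feasible on $\TT^*$. Departing from $\bar\omega$ on a cell outside $B_1$ would raise one residual by $W-\frac14>2\Delta$ along that cell. So $\omega=\bar\omega$ outside $B_1$. The integer $z:=r^\omega_1(B_1)$ then satisfies $z+W/4\le\Delta$ and $z-W/4\ge-\Delta$, which gives $z=0$.

Mode $1$ thus occupies exactly the volume $V:=\int_{B_1}\alpha_1$ in $B_1$, and $V$ is odd. Depending on the mode of $[0,1)$, the cells $[2^j,2^{j+1})$ in mode $1$ form the binary expansion of $V$ or of $V-1$. In both cases, $\omega_1=\alpha_1$ on $[2,W)$. Hence $\omega$ switches at $2^2,\ldots,2^{p-1}$, and $\opt(\TT^*)\ge p-2$.

\textbf{Cost on $\UU$.} The cells of $\UU$ have length $W/4$. On the left half of $\Omega$, a feasible control differs from $e_2$ on a length of at most $V+W/4+\Delta\le2W$. On the right half, it differs from $e_1$ on a length of at most $W/2+2\Delta\le2W$. By \eqref{eq:paint}, $\opt(\UU)\le1+32$.
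\end{proof}

\subsection{Asymptotics of the Price}

For $N\ge2$ and $0\le\varepsilon\le\frac12$, consider all relaxed controls $\alpha$ and tolerances $\Delta$ for which the refinement algorithm with tolerance $(1-\varepsilon)\Delta$ returns a grid with at most $N$ cells. Let $\Pi(N,\varepsilon)$ be the supremum of the prices of these grids. Both optima in the price refer to the tolerance $\Delta$. The method of \cite{source} is the case $\varepsilon=0$, for which we set $1/\varepsilon:=\infty$.

\begin{theorem}\label{thm:main}
For all $d\ge1$ and $M\ge2$ there are constants $c,C>0$ such that, with $\rho$ from \eqref{eq:rho},
\[
c\,\rho(\min\{N,1/\varepsilon\})\le\Pi(N,\varepsilon)\le C\,\rho(\min\{N,1/\varepsilon\})
\]
for all $N\ge2$ and $0\le\varepsilon\le\frac12$.
\end{theorem}
\begin{proof}
Let $X:=\min\{N,1/\varepsilon\}\ge2$. A returned grid has slack $\sigma\ge\varepsilon\Delta$, and Lemma~\ref{lem:size} gives $\Delta/v_{\min}\le2qMN$. Theorem~\ref{thm:upper} therefore applies with $R\le2qMX$ and yields the upper bound.

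The instance $\alpha\equiv e_1$ shows that $\Pi(N,\varepsilon)\ge1$. This proves the lower bound if $M\le3$ and $d\ge2$, and also if $X<6q^4$. Otherwise, let $W$ be the largest power of $q$ with $6W\le X$. We take the instance of Proposition~\ref{prp:four} if $M\ge4$ and that of Proposition~\ref{prp:log} if $M\le3$. In both, $\Delta\le W/2$, so $\varepsilon\Delta\le\frac1{12}$ and the tolerance $(1-\varepsilon)\Delta$ is permitted. The returned grid has at most $6W\le N$ cells. Since $W\ge q^4$ and $W>X/(6q)$, its price is at least $c\,\rho(X)$.
\end{proof}

\section{Conclusion}

We determined how much switching cost the grid refinement of \cite{source} can lose. With at most three modes on a multi-dimensional domain, as in the benchmark of that article, the loss is bounded by a constant on every admissible dyadic grid. On an interval, it can be logarithmic in the number of cells. A fourth mode raises it to the order $N^{1/d}$ in every dimension.

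These are worst-case statements, and we have not optimized the constants. By Theorem~\ref{thm:upper}, a high price requires a grid that is only just admissible. Running the refinement with a fixed fraction of the tolerance in reserve therefore bounds the price for any number of modes.

\end{document}
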